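# THE QUERY COMPLEXITY OF CERTIFYING THE H∞ NORM VIA RIGHTMOST EIGENVALUES AND RESOLVENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Guglielmi, Gürbüzbalaban, and Overton [*SIAM J. Matrix Anal. Appl.*, 34 (2013), pp. 709–737] approximates the H∞ norm using rightmost eigenvalues and eigenvectors of rank-one perturbations of the system matrix, but it guarantees only a lower bound. We determine how many such computations a global guarantee requires. We consider complex continuous-time systems with $n$ states, $p$ inputs, and $m$ outputs whose impulse response is bounded by $\kappa e^{-t}$, with no bound on the norm of the system matrix. An algorithm may request exact rightmost eigentriples for rational feedback perturbations of rank at most $r\le\min(m,p)$, and exact products of the resolvent at rational points with the input and output matrices. Up to constants depending on $m$ and $p$, distinguishing norm at most $1$ from norm at least $1+\delta$ takes $\min\{n,\delta^{-(m+p-r)}\log\kappa\}$ queries with randomization and $\min\{n,\delta^{-(m+p-r)}(\log\kappa)^2\}$ queries without it. This holds when $\delta\le1/4$, $n$ exceeds a constant, and $\kappa$ exceeds a fixed power of $1/\delta$. The lower bounds apply to all adaptive algorithms in this model. The upper bounds that are independent of $n$ use only nonadaptive stability tests.

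**Key words.** H∞ norm, spectral value sets, stability radius, query complexity, lower bounds, randomized algorithms

**AMS subject classifications.** 93B40, 93D09, 65F15, 65Y20, 68Q17

## 1. Introduction.

Let a linear dynamical system be given by
$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\tag{1.1}$$
with $A\in\mathbb C^{n\times n}$ Hurwitz stable, $B\in\mathbb C^{n\times p}$, $C\in\mathbb C^{m\times n}$, and $D\in\mathbb C^{m\times p}$. Its transfer matrix and its perturbed system matrices are
$$G(s)=C(sI-A)^{-1}B+D,\qquad M(E)=A+BE(I-DE)^{-1}C,$$
and its H∞ norm is $\|G\|_\infty=\sup_{\omega\in\mathbb R}\|G(\mathbf i\omega)\|$.

The Hamiltonian method of [6, 7] computes this norm globally, at a cost cubic in $n$. Guglielmi, Gürbüzbalaban, and Overton [11] proposed a method for large sparse systems that accesses $A$ only through rightmost eigenvalues and eigenvectors of matrices $M(E)$ with $E$ of rank at most one. Its output is a lower bound, and their experiments include cases in which the global maximum is missed. We ask how far any method using this information can be improved.

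We answer this question up to constant factors for complex systems with a fixed number of inputs and outputs. We also allow perturbations of rank up to $r$, and the resolvent evaluations used by interpolatory subspace methods [2]. Let $\delta\le1/4$ be the relative accuracy, and let $\kappa$, at least a fixed power of $1/\delta$, be the a priori bound on the norm supplied by an exponential envelope of the impulse response. For $n$ above a constant, the optimal number of queries is of order
$$\min\{n,\ \delta^{-(m+p-r)}\log\kappa\}\qquad\text{or}\qquad\min\{n,\ \delta^{-(m+p-r)}(\log\kappa)^2\},$$
according to whether randomization is allowed. Queries are rational, answers are exact, and $\|A\|$ is unrestricted.

Thus a global guarantee is available at a query cost independent of $n$, but the worst-case cost is polynomial in $1/\delta$ until it reaches the cost of identifying $G$ completely. Below that point, randomization saves a factor of order $\log\kappa$, and each additional unit of rank saves a factor of order $1/\delta$. The second saving is notable because rank-one perturbations already generate the whole spectral value set [11, Corollary 2.4].

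Section 2 defines the model and states the main theorem, and section 3 proves the upper bounds. Section 4 constructs the two components of the hard systems. Section 5 combines them to prove the lower bounds. Limitations and related work are discussed in section 6.

## 2. The query model.

We write $\|\cdot\|$ for the 2-norm and $\sigma$, $\alpha$, and $\rho$ for the spectrum, spectral abscissa, and spectral radius. A complex number or matrix is *rational* if its real and imaginary parts are rational. Fix $m,p\ge1$ and $1\le r\le\min(m,p)$, and set
$$d=m+p-r.$$
All constants, including those implicit in $\lesssim$, $\gtrsim$, and $\asymp$, depend at most on $m$ and $p$. We will often use the identity
$$\det(I-DE)\det(sI-M(E))=\det(sI-A)\det(I-EG(s)).\tag{2.1}$$

### 2.1. The certification problem.

**DEFINITION 2.1.** *The class $\mathcal S(n,\kappa)$ consists of the systems (1.1) with $\alpha(A)<0$, $\|D\|\le1$, and*
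$$\|Ce^{tA}B\|\le\kappa e^{-t}\quad\text{for all }t\ge0.\tag{2.2}$$
*Given such a system, the* certification problem *is to output "small" if $\|G\|_\infty\le1$ and "large" if $\|G\|_\infty\ge1+\delta$.*

If $\|Ce^{tA}B\|\le ae^{-bt}$ and the level to be certified is $h$, rescaling time and the output gives (2.2) with $\kappa=a/(bh)$. Any method that returns $h$ with $h\le\|G\|_\infty<(1+\delta)h$ solves the certification problem.

**DEFINITION 2.2.** *An* algorithm *is given $n,\kappa,\delta,B,C,D$ and may adaptively make queries of two kinds.*

1. *An* eigenvalue query *is a rational $E\in\mathbb C^{p\times m}$ of rank at most $r$ with $I-DE$ invertible. The answer is the rightmost eigenvalue of $M(E)$, with ties broken by imaginary part, together with its right and left eigenspaces.*
2. *A* resolvent query *is a rational $s\in\mathbb C$. The answer is the pair $(sI-A)^{-1}B$, $C(sI-A)^{-1}$, or "singular" if $s\in\sigma(A)$.*

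*Answers are exact, and arbitrary measurable computations with them are free. Let $\mathcal N_{\rm det}$ be the least worst-case number of queries of a deterministic algorithm for the certification problem. Let $\mathcal N_{\rm ran}$ be the same quantity for randomized algorithms that succeed with probability at least $2/3$ on every input.*

Every floating point implementation makes rational queries. The continuous-time algorithms of [11] use only eigenvalue queries, with $r=1$.

**THEOREM 2.3.** *There is a constant $c_*=c_*(m,p)$ such that, if $0<\delta\le1/4$, $\kappa\ge\delta^{-c_*}$, and $n\ge c_*$, then*
$$\mathcal N_{\rm ran}\asymp\min\{n,\ \delta^{-d}\log\kappa\},\qquad \mathcal N_{\rm det}\asymp\min\{n,\ \delta^{-d}(\log\kappa)^2\}.$$
*The lower bounds already hold for systems with $D=0$.*

We assume $0<\delta\le1/4$ from now on.

### 2.2. Two covering results.

For a unit vector $z$ and a square matrix $K$ with $I-K$ invertible, define
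$$U_z(\zeta)=I+(\zeta-1)zz^*,\qquad \psi(K,z)=z^*K(I-K)^{-1}z.$$
Then $\|U_z(\zeta)\|\le\max(1,|\zeta|)$ and
$$\det(I-U_z(\zeta)K)=\det(I-K)\,\bigl(1-(\zeta-1)\psi(K,z)\bigr).\tag{2.3}$$

**LEMMA 2.4.** *For $0<\eta<1$ there is a set of $\lesssim\eta^{-(d-1)}$ rational pairs $(P,z)\in\mathbb C^{p\times m}\times\mathbb C^p$, with $\|P\|\le1$, $\operatorname{rank}P\le r$, and $\|z\|=1$, that has the following property. For each $X\in\mathbb C^{m\times p}$ of norm one there is a pair for which $I-PX$ is invertible, $\psi=\psi(PX,z)\ne0$, and*
$$1\le|1+1/\psi|\le1+\eta.$$

*Proof.* Let $\theta$ be a small constant times $\sqrt\eta$. By a volume argument in projective space, $\mathbb C^j$ contains a net of $\lesssim\theta^{-2(j-1)}$ rational unit vectors such that every unit vector is within $\theta$ of a unimodular multiple of one of them. Take $w$ from such a net in $\mathbb C^{m-r+1}$ and $z$ from such a net in $\mathbb C^p$. Take $\tau$ from a fixed set of $p+1$ rational unimodular numbers. Define
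$$P(x',x'')=\tau\,(x',\,w^*x'',\,0),\qquad x'\in\mathbb C^{r-1},\quad x''\in\mathbb C^{m-r+1}.$$
This gives $\lesssim\eta^{-(m-r)-(p-1)}$ pairs.

Let $Xu=v$ with $\|u\|=\|v\|=1$. Choose $w$ so that $\|Pv\|^2\ge1-\theta^2$, and put $K=PX$. As a function of $\tau$, $\det(I-K)$ is a polynomial of degree at most $p$ with constant term one. By Lagrange interpolation, its modulus is $\gtrsim1$ for one of the permitted values of $\tau$. Since $\|K\|\le1$, this choice gives $\|(I-K)^{-1}\|\lesssim1$.

Let $W=(I-K^*K)^{1/2}$, so that $\|Wu\|\le\theta$. Choose $z$ within $\theta$ of a unimodular multiple of $(I-K)u/\|(I-K)u\|$. Then $y=(I-K)^{-1}z$ satisfies $\|Wy\|\lesssim\theta$. Expanding $\|y\|^2=\|z+Ky\|^2$ gives
$$0\le1+2\operatorname{Re}\psi=\|Wy\|^2\le\eta/8,$$
provided the constant in $\theta$ is small enough. Hence $|\psi|\ge1/4$, and
$$|1+1/\psi|^2=1+\frac{1+2\operatorname{Re}\psi}{|\psi|^2}\in[1,1+2\eta].\qquad∎$$

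**COROLLARY 2.5.** *There is a set $\mathcal K\subset\mathbb C^{m\times p}$ of $\lesssim\delta^{-\max(m,p)}\le\delta^{-d}$ contractions such that*
$$\max_{K\in\mathcal K}\rho(KE)\ge(1-\delta/8)\|E\|\quad\text{for every }E\in\mathbb C^{p\times m}.$$

*Proof.* Apply Lemma 2.4 with $m$ and $p$ exchanged and with rank $\min(m,p)$. Let $\mathcal K$ consist of the matrices $U_z(\zeta)P$ with $\zeta$ in an $\eta$-net of the unit circle. If $\|E\|=1$, then by (2.3) some $KE$ is within $2\eta$ of a matrix with eigenvalue one.

Davies and Simon [8, Theorem 1] proved that an $m\times m$ contraction $X$ with $1\notin\sigma(X)$ satisfies
$$\|(I-X)^{-1}\|\le\frac{\cot(\pi/(4m))}{\operatorname{dist}(1,\sigma(X))}.$$
Thus $KE$ has an eigenvalue within $2\eta\cot(\pi/(4m))$ of one. Take $\eta$ to be a small constant times $\delta$. ∎

## 3. Certifying the H∞ norm.

Stability under a given feedback says that a certain function omits a certain value in the right half-plane. A function that omits many values must vary slowly, as the following standard consequence of Montel's theorem shows. Here $\mathbb D(w,h)$ denotes the open disk with center $w$ and radius $h$.

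**LEMMA 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $\varphi$ be meromorphic in the open right half-plane and finite at a point $s$ there. If $0<h\le c_0(\operatorname{Re}s)|\varphi'(s)|$, then the range of $\varphi$ contains an open disk of radius $h$ lying in $\mathbb D(\varphi(s),4h)$.*

*Proof.* Consider the meromorphic functions $f$ on the unit disk with $f(0)=0$ that omit a point of each of $\mathbb D(-3,1)$, $\mathbb D(0,1)$, and $\mathbb D(3,1)$. The Möbius maps taking such triples to $(0,1,\infty)$ lie in a compact set, so this family is normal by Montel's theorem. By Marty's criterion there is $c_0>0$ such that $|f'(0)|<1/c_0$ throughout the family. The function $f(w)=(\varphi(s+w\operatorname{Re}s)-\varphi(s))/h$ violates this bound, so its range contains one of the three disks. ∎

**THEOREM 3.2.** *Let $\kappa\ge1$ and $L=\log(4\kappa/\delta)$. There is a list $\mathcal T$ of $\lesssim\delta^{-d}L^2$ rational matrices $E$, each with $\|E\|<1$ and rank at most $r$, that has the following property. For every $n$ and every system in $\mathcal S(n,\kappa)$ with $\|G\|_\infty\ge1+\delta$, at least $L$ entries of $\mathcal T$ satisfy $\alpha(M(E))>0$.*

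*Proof.* Decreasing $\delta$ by a factor of at most two, we may assume that it is rational. Put $\gamma=1+\delta/2$ and choose a rational $h\asymp\delta/L$ with $h\le\min(1/128,c_0/16)\,\delta/L$. The list consists of the matrices
$$E=\gamma^{-1}U_z(\zeta)P,\qquad \zeta\in h(\mathbb Z+\mathbf i\mathbb Z),\quad 1<|\zeta|<\gamma,\tag{3.1}$$
where $(P,z)$ ranges over the pairs of Lemma 2.4 with $\eta=\delta/12$. There are $\lesssim\delta/h^2\asymp L^2/\delta$ values of $\zeta$, so the list has the stated length.

Suppose that $\|G\|_\infty\ge1+\delta$. Since $\|D\|\le1$, the norm is attained at a finite point $\mathbf i\omega$. For $\operatorname{Re}s\ge0$, (2.2) gives
$$\|G(s)\|\le1+\frac{\kappa}{1+\operatorname{Re}s},\qquad\|G'(s)\|\le\kappa.$$
Hence $\|G(\mathbf i\omega+t_1)\|\le1+\delta/8$ for $t_1=8\kappa/\delta$, and $\|G(\mathbf i\omega+t_0)\|=\gamma$ for some $t_0\in[\delta/(2\kappa),t_1]$. In particular, $\log(t_1/t_0)\le2L$.

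Choose $(P,z)$ by applying Lemma 2.4 to $X=G(\mathbf i\omega+t_0)/\gamma$, and define the rational function
$$\varphi(s)=1+1/\psi(PG(s)/\gamma,z).$$
By (2.1) and (2.3), the matrix (3.1) satisfies $\alpha(M(E))>0$ whenever $\varphi$ takes the value $\zeta$ in the open right half-plane.

We have $|\varphi(\mathbf i\omega+t_0)|\le1+\delta/12$. At $s=\mathbf i\omega+t_1$, either $\varphi(s)=\infty$ or $U_z(\varphi(s))PG(s)/\gamma$ has eigenvalue one. In both cases,
$$|\varphi(\mathbf i\omega+t_1)|\ge\frac{\gamma}{1+\delta/8}\ge1+\delta/3.$$
So $|\varphi(\mathbf i\omega+t)|$ takes every value in $[1+\delta/12,1+\delta/3]$ as $t$ ranges over $[t_0,t_1]$.

Call $t$ *fast* if $t|\varphi'(\mathbf i\omega+t)|\ge\delta/(16L)$. The values taken at points that are not fast have measure at most
$$\frac{\delta}{16L}\int_{t_0}^{t_1}\frac{dt}{t}\le\frac\delta8.$$
The values in the interval that are taken at fast points therefore have measure at least $\delta/8$. A maximal $8h$-separated subset of them has at least $\delta/(128h)\ge L$ elements. Applying Lemma 3.1 at the corresponding points gives at least $L$ disjoint disks of radius $h$ in the range of $\varphi$. They lie in $1<|\zeta|<\gamma$, and each contains a lattice point. ∎

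**Algorithm CHD** (deterministic certification). Compute $\alpha(M(E))$ for each $E$ in $\mathcal T$. Output "large" if any value is positive, and "small" otherwise.

**Algorithm CHR** (randomized certification). Do the same for $\lceil2|\mathcal T|/L\rceil$ independent uniform samples from $\mathcal T$.

If $\|G\|_\infty\le1$, both algorithms output "small," by (2.1). If $\|G\|_\infty\ge1+\delta$, Algorithm CHD outputs "large," and Algorithm CHR does so with probability at least $1-e^{-2}$. Moreover, the resolvent queries $s=1,\dots,2n+1$ determine $G$, whose entries are ratios of polynomials of degree at most $n$. Since $L\asymp\log\kappa$ when $\kappa\ge1/\delta$, the upper bounds in Theorem 2.3 follow.

## 4. Needles and decoys.

From now on $D=0$. A hard system has two parts. The *needle* has norm greater than $1+\delta$, but few perturbations of norm close to one can excite it. The *decoy* has norm at most one, and it supplies the rightmost eigenvalue for all other perturbations.

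Set
$$q=2mp+1,\qquad\nu=pq,\qquad\ell_a(s)=\Bigl(\frac a{s+a}\Bigr)^\nu.$$
For $a>0$ and $\operatorname{Re}s\ge0$,
$$|\ell_a(s)|\le1,\qquad|\ell_a(s)-1|\le\nu|s|/a.\tag{4.1}$$

### 4.1. Needles.

**DEFINITION 4.1.** *A* needle of bandwidth $\Lambda\ge4$ *is a transfer matrix $N(s)=g(s)vu^*$, where $u\in\mathbb C^p$ and $v\in\mathbb C^m$ are unit vectors, $g$ is a rational function with all poles in $\operatorname{Re}s\le-4$, and*
$$|g(s)|\le2|\ell_\Lambda(s+3)|\quad\text{for }\operatorname{Re}s\ge-3.\tag{4.2}$$
*The needle is* long *if $|g(0)|>1+\delta$. A matrix $E$* detects *it if $\|E\|\le1+\delta$ and $(u^*Ev)g(s)=1$ for some $s$ with $\operatorname{Re}s\ge-3$.*

We allow $g=0$. Define
$$\beta(E)=\begin{cases}-3&\text{if }\|E\|\le1+\delta,\\ 2\Lambda\|E\|^{1/\nu}&\text{otherwise.}\end{cases}$$

*Remark 4.2.* If $E$ does not detect $N$, then every zero of $\det(I-EN(s))=1-(u^*Ev)g(s)$ has real part at most $\beta(E)$. For $\|E\|>1+\delta$, this follows from (4.2).

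For a closed set $Z\subset\mathbb C$, let $\Delta_Z(x)=\min\{1,\operatorname{dist}(x,Z)\}$. The next lemma bounds the cost of avoiding $Z$ by what is essentially a quasihyperbolic length [10]. Its use of geometrically spaced poles goes back to Newman [17].

**LEMMA 4.3.** *There is a constant $c_1$ with the following property. Suppose that $\Gamma\ge\log(1/\delta)$, that $Z\subset\{|w|\ge1/2\}$ is closed, and that*
$$\int_0^{1+2\delta}\frac{dx}{\Delta_Z(x)}\le\Gamma.\tag{4.3}$$
*Then there is a function $g$ as in Definition 4.1, with $\Lambda=e^{c_1\Gamma}$ and degree $\lesssim\Gamma$, such that $g(0)>1+\delta$ and $g(s)\notin Z$ for $\operatorname{Re}s\ge-3$.*

*Proof.* The function $\Delta_Z$ is 1-Lipschitz, so by (4.3) it is positive on $[0,1+2\delta]$. Starting from $x_0=0$, set
$$\Delta_j=\Delta_Z(x_j),\qquad x_{j+1}=\min\{x_j+\Delta_j/8,\ 1+2\delta\}.$$
Each full step contributes at least $1/9$ to (4.3). Thus the sequence reaches $1+2\delta$ after $J\le9\Gamma+1$ steps. Also $7/8\le\Delta_{j+1}/\Delta_j\le8/7$. Define
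$$f(s)=\sum_{j=1}^J(x_j-x_{j-1})\frac{a_j}{s+a_j},\qquad a_j=\frac{24}\delta\,4^{J-j}.$$

Let $\operatorname{Re}s\ge0$, and let $l$ be the number of indices with $a_j\ge|s|$. Then $|s/(s+a_j)|\le4^{j-l}$ for $j\le l$, and $|a_j/(s+a_j)|\le4^{l+1-j}$ for $j>l$. Since $x_j-x_{j-1}\le(8/7)^{|j-1-l|}\Delta_l/8$,
$$|f(s)-x_l|\le\frac{\Delta_l}8\Bigl(\frac87+1\Bigr)\sum_{i\ge0}\Bigl(\frac27\Bigr)^i=\frac38\Delta_l.$$

Choose $c_1$ so that $\Lambda\ge8\nu a_1(8/7)^J$. We have $|f(s)|\le2$ and $|sf(s)|\le2a_1$, so (4.1) and $\Delta_0\ge1/2$ give
$$|f(s)(\ell_\Lambda(s)-1)|\le2\nu a_1/\Lambda\le\tfrac14(7/8)^J\le\Delta_l/2.$$
Hence $f(s)\ell_\Lambda(s)$ is within $7\Delta_l/8$ of $x_l$, and it does not lie in $Z$.

Set $g(s)=f(s+3)\ell_\Lambda(s+3)$. It has the required poles and degree, it satisfies (4.2), and $g(0)\ge(1+2\delta)(1-\delta/8)^2>1+\delta$. ∎

The two parts of the following lemma account for the two powers of $\log\kappa$ in Theorem 2.3.

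**LEMMA 4.4.** *For each $L\ge\log(1/\delta)$ there is a bandwidth $\Lambda$, with $\log\Lambda\lesssim L$, for which the following hold.*

1. *There is a random long needle of degree $\lesssim L$ that each fixed $E$ of rank at most $r$ detects with probability $\lesssim\delta^d/L$.*
2. *Given at most $\delta^{-d}L^2$ matrices of rank at most $r$, there is a long needle of degree $\lesssim L$ that none of them detects.*

*Proof.* Only nonzero matrices with $\|E\|\le1+\delta$ matter. Let $u$ and $v$ be independent and uniform on their unit spheres, and put $w(E)=1/(u^*Ev)$. Then $|w(E)|\ge1-\delta$, and $\arg w(E)$ is uniform and independent of $|w(E)|$.

Let $\Pi$ be the orthogonal projector onto an $r$-dimensional subspace containing $(\ker E)^\perp$. If $|w(E)|\le1+3\delta$, then
$$1-\|\Pi v\|^2\le8\delta\qquad\text{and}\qquad1-\frac{|u^*Ev|^2}{\|Ev\|^2}\le8\delta.$$
The left-hand sides are independent beta variables with parameters $(m-r,r)$ and $(p-1,1)$, a variable being zero when its first parameter is zero. Therefore
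$$\Pr\{|w(E)|\le1+3\delta\}\lesssim\delta^{d-1}.\tag{4.4}$$
In both parts we apply Lemma 4.3, with $\Gamma$ a fixed large multiple of $L$, to a set $Z\subset\{|w|\ge1-\delta\}$. For any such set, the interval $[0,1-2\delta]$ contributes at most $\log(1/\delta)$ to (4.3).

For part 1, let $Z$ consist of the points with $|w|\ge1-\delta$ at distance at least $\delta/L$ from $[0,1+2\delta]$. The integral in (4.3) is at most $5L$. If $E$ detects the resulting needle, then $w(E)\notin Z$. This forces $|w(E)|\le1+3\delta$ and $|\arg w(E)|\lesssim\delta/L$, so the claim follows from (4.4).

For part 2, use (4.4) to fix $u$ and $v$ such that the set $V$ of values $w(E)$ of modulus at most $1+3\delta$ has $|V|\lesssim L^2/\delta$. Divide the annulus $1-2\delta\le|w|\le1+2\delta$, whose area is $8\pi\delta$, into cells according to the nearest point of $V$. The integral of $1/|w-w_0|$ over a set of area $a$ is at most $2\sqrt{\pi a}$. By the Cauchy–Schwarz inequality,
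$$\frac1{2\pi}\int_0^{2\pi}\!\!\int_{1-2\delta}^{1+2\delta}\frac{dx\,d\theta}{\operatorname{dist}(xe^{\mathbf i\theta},V)}\le2\sqrt{8\delta|V|}\lesssim L,$$
where the integrand is zero if $V$ is empty. Choose $\theta$ for which the inner integral is $\lesssim L$, and take
$$Z=e^{-\mathbf i\theta}V\cup\{|w|\ge1+3\delta\}.$$
The integral in (4.3) is again $\lesssim L$. After $v$ is replaced by $e^{\mathbf i\theta}v$, every finite $w(E)$ lies in $Z$. Hence none of the matrices detects the needle. ∎

### 4.2. Decoys.

We will need to perturb the decoy. Given a transfer matrix $G_0$ and $\xi=(\xi_1,\dots,\xi_{2k})\in(\mathbb C^{m\times p})^{2k}$, write $|\xi|=\sum_j\|\xi_j\|$ and
$$G_\xi(s)=G_0(s)+\sum_{j=1}^{2k}\frac{\xi_j}{(s+4)^{\nu+j}},\qquad\chi_E(s)=(s+2)\det(I-EG_\xi(s)).$$

**LEMMA 4.5.** *For each $\Lambda\ge4$ there are $\varepsilon_0>0$ and a system $(A_0,B_0,C_0)$ of order $\lesssim\delta^{-d}$, with transfer matrix $G_0$, such that the following hold for all $k$ and all $|\xi|<\varepsilon_0$.*

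1. *The matrix $A_0$ has the simple eigenvalue $-2$, and its other eigenvalues lie in $\operatorname{Re}s\le-4$. The residue of $G_0$ at $-2$ is a nonzero multiple of a matrix $v_0u_0^*$ with $u_0^*Ev_0\ne0$ for all rational $E\ne0$.*
2. *$\|G_\xi\|_\infty\le1$ and $\int_{\mathbb R}\|G_\xi(-1+\mathbf i\omega)\|\,d\omega\lesssim\Lambda\delta^{-d-3}$.*
3. *For every $E\in\mathbb C^{p\times m}$, the function $\chi_E$ has a zero with real part greater than $\beta(E)$.*

*Proof.* Take $\mathcal K$ from Corollary 2.5. For large constants $\varepsilon_1$ and $c$ to be chosen below, set
$$a_1=64\Lambda\varepsilon_1/\delta,\qquad a_2=128\nu a_1/\delta^2,\qquad a_3=c\,(|\mathcal K|+2)\,a_2.$$
Almost every pair of unit vectors $u_0,v_0$ has the property in part 1; fix such a pair. With $b(s)=(a_1-s)/(a_1+s)$, define
$$F_0(s)=\frac{3^{-\nu}\ell_4(s)}{5(s+2)}\,v_0u_0^*,\qquad F_K(s)=(1-\delta/8)\,b(s)\,\ell_{a_2}(s)\,K\quad(K\in\mathcal K).$$
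Let $F_\infty(s)$ be the $m\times p$ matrix whose entries, in any order, are
$$\frac1{2mp}(1+s/a_3)^{-j},\qquad j=mp+2,\dots,q.$$
List these blocks as $F^{(0)}=F_0,F^{(1)},F^{(2)},\dots$ and put
$$G_0(s)=\sum_jF^{(j)}(s-\mathbf ij\Omega),$$
where $\Omega$ is large. The direct sum of minimal realizations has the stated order and satisfies part 1.

Each block vanishes at infinity and has H∞ norm at most $1-\delta/8$. Hence $\|G_\xi\|_\infty\le1$ for large $\Omega$ and small $\varepsilon_0\le1$. The integral in part 2 is $\lesssim1+|\mathcal K|a_2+a_3\lesssim\Lambda\delta^{-d-3}$, independently of $\Omega$.

It remains to prove part 3. The function $\chi_E$ is holomorphic in $\operatorname{Re}s>-4$, because the residue at $-2$ has rank one. We treat three ranges of $\|E\|$.

*Small perturbations.* If $\|E\|\le1+\delta$, then $(s+2)\det(I-EF_0(s))$ differs from $s+2$ by at most $2/5$ on $|s+2|=1/2$. By Rouché's theorem, it has a zero inside this circle.

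*Moderate perturbations.* If $1+\delta\le\|E\|\le\varepsilon_1$, then for some $K\in\mathcal K$ the matrix $(1-\delta/8)EK$ has an eigenvalue $t$ with $|t|\ge1+\delta/2$. Thus $1/|t|\le1-\delta/3$. On the disk $|b(s)|\le1-\delta/8$ we have
$$|s|\le16a_1/\delta,\qquad\operatorname{Re}s\ge a_1\delta/16=4\Lambda\varepsilon_1,$$
so $|\ell_{a_2}-1|\le\delta/8$ there. On the boundary of this disk, $b\ell_{a_2}-1/t$ differs from $b$ by at most $\delta/8+1-\delta/3<|b|$. Hence $\det(I-EF_K(s))$ has a zero with $\operatorname{Re}s\ge4\Lambda\varepsilon_1$, whereas $\beta(E)\le2\Lambda\varepsilon_1$.

These two observations give part 3 for all $\|E\|\le\varepsilon_1$ once $\Omega$ is large and $\varepsilon_0$ is small. Otherwise there would be a sequence of counterexamples with $\Omega\to\infty$, $|\xi|\to0$, and $E$ converging within one of the two ranges. After undoing the shift of the block associated with the limit of $E$, all other terms of $G_\xi$ tend to zero locally uniformly in $\operatorname{Re}s>-3$. Hurwitz's theorem then gives a contradiction.

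*Large perturbations.* Let $\|E\|\ge\varepsilon_1$, put $y=1+s/a_3$, and factor
$$\det(I-EF_\infty(s))=\prod_{j=1}^\nu(1-y_j/y),\qquad\mu=\max_j|y_j|,$$
where some $y_j$ may be zero. Products of two entries of $F_\infty$ have degree greater than $q$ in $1/y$. So each entry of $-E/(2mp)$ occurs as a coefficient of degree at most $q$, and $\|E\|\lesssim\max(1,\mu)^q$. By choosing $\varepsilon_1$ large, we can make $\mu$ exceed any given constant.

The coefficients of $1/y$ and $1/y^2$ vanish, so $\sum y_j=\sum y_j^2=0$. Hence $\sum\operatorname{Re}y_j=0$ and $\sum(\operatorname{Re}y_j)^2\ge\mu^2/2$. It follows that some root, say $y_1$, has $\operatorname{Re}y_1\gtrsim\mu$. By the pigeonhole principle, some circle about $y_1$ of radius at most $\frac12\operatorname{Re}y_1$ stays at distance $\gtrsim\mu$ from every $y_j$. The determinant has modulus $\gtrsim1$ on this circle, and $\operatorname{Re}s\gtrsim a_3\mu$ on and inside it.

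Whatever their shifts, the other terms of $G_\xi$ have total norm at most $(|\mathcal K|+2)(a_2/\operatorname{Re}s)^\nu$. For large $c$ this is at most one on the circle, and including these terms changes the determinant there by
$$\lesssim\|E\|^p\,(|\mathcal K|+2)\Bigl(\frac{a_2}{a_3\mu}\Bigr)^\nu\lesssim\frac1c,$$
since $\nu=pq$. For large $c$, Rouché's theorem gives a zero of $\chi_E$ with real part $\gtrsim a_3\|E\|^{1/q}$, and this real part exceeds $\beta(E)$. The choices of $\varepsilon_1$ and $c$ depend only on $m$ and $p$. ∎

## 5. The lower bounds.

We add a needle to the decoy at a high frequency $R$. Unless a query detects the needle, its effect on the answers tends to zero as $R\to\infty$. This alone is insufficient, since an exact answer can reveal an arbitrarily small effect. We show that a random choice of $\xi$ and of the state coordinates conceals it.

### 5.1. Random realizations.

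Fix a query budget $k\ge1$ and a bandwidth $\Lambda$, and take the decoy of Lemma 4.5. Let $(A_1,B_1)$ be the block Jordan chain at $-4$ for which $(sI-A_1)^{-1}B_1$ is the block column with entries $(s+4)^{-j}I_p$, $1\le j\le\nu+2k$. Similarly, let $C_2(sI-A_2)^{-1}$ be the block row with entries $(s+4)^{-j}I_m$. Then
$$A_v=A_0\oplus A_1\oplus A_2,\qquad B_v=\begin{bmatrix}B_0\\B_1\\0\end{bmatrix},\qquad C_v=\bigl[\,C_0,\ [0,\dots,0,\xi_1,\dots,\xi_{2k}],\ C_2\,\bigr]$$
is a realization of $G_\xi$ of order $\lesssim\delta^{-d}+k$.

A needle has a realization $(H,B_h,C_h)$ of any order at least $\deg g+m+p$ with
$$\alpha(H)\le-4,\qquad B_h=[I_p,\ 0,\ 0]^T,\qquad C_h=[0,\ I_m,\ 0].$$
Indeed, in a minimal realization the product of the output and input matrices is zero, by (4.2). Append states at $-4$, of which $p$ are connected only to the inputs, $m$ only to the outputs, and the rest to neither. The input and output matrices now have full rank and product zero, so a change of basis gives the stated form.

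Choose the order of $H$ so that the total order is $n$. Let $(\xi,T)$ be uniformly distributed on
$$\mathcal W=\{|\xi|<\varepsilon_0\}\times\{T\in\mathbb C^{n\times n}:\|T-I\|<1/2\}.$$
For a positive integer $R$, define the system $\Sigma_R(\xi,T)$ by
$$A=T\bigl(A_v\oplus(H+\mathbf iRI)\bigr)T^{-1},\qquad B=T\begin{bmatrix}B_v\\B_h\end{bmatrix},\qquad C=[C_v,\ C_h]\,T^{-1}.$$
Its transfer matrix is $G_\xi(s)+N(s-\mathbf iR)$.

**DEFINITION 5.1.** *In the* reference run *at $(\xi,T)$, an algorithm receives the same $B$ and $C$, but its queries are answered as follows. The resolvent of $A$ is replaced by*
$$\mathcal R(s)=T\bigl((sI-A_v)^{-1}\oplus0\bigr)T^{-1},$$
*with the answer "singular" for $s\in\sigma(A_v)$. An eigenvalue query returns the rightmost eigenvalue $\lambda_E(\xi)$ of $A_v+B_vEC_v$. Its right and left eigenvectors are padded with zeros and multiplied by $T$ and $T^{-*}$, respectively.*

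We stop any run after $k$ queries, with an arbitrary output if necessary. The reference run depends on neither $R$ nor the needle. By Lemma 4.5, $\operatorname{Re}\lambda_E>\beta(E)\ge-3$.

**LEMMA 5.2.** *For almost every $\xi$, the following holds for all rational $E\ne0$. The eigenvalue $\lambda_E$ is simple, is not rational, and is the only eigenvalue of $A_v+B_vEC_v$ with its real part. Moreover, distinct matrices $E$ give distinct values $\lambda_E$.*

*Proof.* There are countably many conditions, so we may treat them separately. In $\operatorname{Re}s>-3$, the eigenvalues are the zeros of $\chi_E$, with multiplicity. For distinct $s,s'\ne-2$ in this half-plane, Hermite interpolation shows that the affine maps
$$\xi\mapsto(G_\xi(s),G_\xi'(s)),\qquad\xi\mapsto(G_\xi(s),G_\xi(s'))\tag{5.1}$$
are onto when $\xi$ is unrestricted.

The polynomial $X\mapsto\det(I-EX)$ is irreducible, because an affine change of variables turns it into the determinant of a generic matrix of order $\operatorname{rank}E$. Distinct matrices $E$ give nonproportional polynomials. By (5.1), the pairs $(s,\xi)$ for which $s\ne-2$ is a multiple zero of $\chi_E$, or a common zero of $\chi_E$ and $\chi_{E'}$, form analytic sets of complex codimension at least two. Their projections to $\xi$-space are null.

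For fixed $s\ne-2$, $\chi_E(s)$ is a nonzero polynomial in $\xi$. The same holds at $s=-2$: if $\xi$ is chosen so that the regular part of $G_\xi$ vanishes there, then $\chi_E(-2)$ is a nonzero multiple of $u_0^*Ev_0$. This excludes rational zeros for almost every $\xi$.

Finally, the difference of two simple zeros is locally holomorphic in $\xi$. It is nonconstant, because (5.1) allows one zero to be moved while the other is held fixed. Its real part therefore vanishes only on a null set. ∎

### 5.2. Concealing a needle.

**THEOREM 5.3.** *Fix a needle of bandwidth $\Lambda$ realized as in section 5.1, a possibly randomized algorithm making at most $k$ queries, and an output $o$. Then*
$$\liminf_{R\to\infty}\Pr\{\text{the output on }\Sigma_R(\xi,T)\text{ is }o\}\ \ge\ \Pr\left\{\begin{array}{c}\text{the reference run outputs }o\text{ and}\\ \text{none of its queries detects the needle}\end{array}\right\}.$$

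*Proof.* By Fatou's lemma, it suffices to consider deterministic algorithms. Fix a sequence $Q$ of at most $k$ queries, none of which detects the needle.

Let $\mathcal U_Q\subset\mathcal W$ be the set on which the eigenvalues $\lambda_E$, for the distinct nonzero $E$ in $Q$, are simple, strictly rightmost, pairwise distinct, and different from $-2$ and from the resolvent points in $Q$. This set is open, and it has full measure by Lemma 5.2. Let $s_1,\dots,s_l$, with $l\le k$, be these eigenvalues together with the distinct resolvent points of $Q$ outside $\sigma(A_v)$. They are smooth functions on $\mathcal U_Q$.

On any relatively compact open subset of $\mathcal U_Q$, we construct maps $\Phi_R$ that tend to the identity in $C^1$ and have the following property for large $R$: the system $\Sigma_R(\Phi_R(\xi,T))$ has exactly the same $B$, $C$, and answers to $Q$ as in the reference run at $(\xi,T)$.

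*Step 1: matching the transfer matrix.* By Hermite interpolation in the variable $1/(s+4)$, there is a unique $\tilde\xi$, differing from $\xi$ only in its first $2l$ components, such that $\widetilde G(s)=G_{\tilde\xi}(s)+N(s-\mathbf iR)$ satisfies
$$\widetilde G(s_j)=G_\xi(s_j),\qquad\widetilde G'(s_j)=G_\xi'(s_j),\qquad j=1,\dots,l.\tag{5.2}$$
Since $N$ and its derivatives vanish at infinity, $\tilde\xi-\xi\to0$ in $C^1$.

*Step 2: matching the vectors.* Let $x_0$ and $y_0$ be right and left eigenvectors of $A_0$ for $-2$, padded with zeros. Using the reference data at $(\xi,I)$, form
$$X=[x_0,\ B,\ \mathcal R(s_1)B,\dots,\mathcal R(s_l)B],\qquad Y=[y_0,\ C^*,\ \mathcal R(s_1)^*C^*,\dots,\mathcal R(s_l)^*C^*].$$
Both matrices have full column rank. For $X$, block rows $2,\dots,l+1$ of the chain $A_1$ vanish on $x_0$ and $B$ and form a nonsingular block Vandermonde matrix on the other columns. The first block row of the chain then separates $B$ from $x_0$. For $Y$, use the chain $A_2$.

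Form $\widetilde X$ and $\widetilde Y$ in the same way from the system $\Sigma_R(\tilde\xi,I)$ and its true resolvent. They tend to $X$ and $Y$ in $C^1$. We claim that
$$\widetilde Y^*\widetilde X=Y^*X.\tag{5.3}$$
The entries involving $x_0$ or $y_0$ depend only on $(A_0,B_0,C_0)$ and the $s_j$, and $CB=C_0B_0$ in both cases. By the resolvent identity, the remaining blocks of $Y^*X$ are
$$G_\xi(s_j),\qquad-G_\xi'(s_j),\qquad-\frac{G_\xi(s_i)-G_\xi(s_j)}{s_i-s_j}\quad(i\ne j).$$
This is the familiar factorization of the Loewner matrix [13]. The same formulas hold for $\widetilde Y^*\widetilde X$ with $\widetilde G$ in place of $G_\xi$, so (5.2) proves (5.3).

With $\dagger$ denoting the pseudoinverse, set
$$S=I+(X-\widetilde X)\widetilde X^\dagger+(Y^*)^\dagger(\widetilde Y-Y)^*(I-\widetilde X\widetilde X^\dagger).$$
Then $S\widetilde X=X$, and (5.3) gives $Y^*S=\widetilde Y^*$. Also $S\to I$ in $C^1$. Define
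$$\Phi_R(\xi,T)=(\tilde\xi,TS).$$
The identities $TS\widetilde X=TX$ and $\widetilde Y^*(TS)^{-1}=Y^*T^{-1}$ show that $B$, $C$, the resolvent data at all $s_j$, and the answer to $E=0$ agree with the reference values. A resolvent query in $\sigma(A_v)$ returns "singular" in both cases.

*Step 3: matching the rightmost eigenvalues.* For $E\ne0$ in $Q$, the perturbed system matrix is similar to
$$\begin{bmatrix}A_v+B_vEC_v&B_vEC_h\\ B_hEC_v&H+B_hEC_h+\mathbf iRI\end{bmatrix},$$
with $C_v$ evaluated at $\tilde\xi$. The off-diagonal blocks stay bounded as $R\to\infty$. Taking Schur complements near $0$ and near $\mathbf iR$ shows that the eigenvalues, with multiplicity, are uniformly within $o(1)$ of those of the diagonal blocks.

By Remark 4.2, the second diagonal block has spectral abscissa at most $\beta(E)<\operatorname{Re}\lambda_E(\xi)$. So for large $R$ there is exactly one eigenvalue near $\lambda_E(\xi)$, and it is simple and strictly rightmost. By (2.1) and (5.2), this eigenvalue equals $\lambda=\lambda_E(\xi)$. Its right eigenspace is
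$$(\lambda I-A)^{-1}B\,\ker(I-E\widetilde G(\lambda)),$$
which agrees with the reference answer by Steps 1 and 2. The left eigenspace agrees for the same reason.

*Step 4: comparing probabilities.* There are only countably many query sequences. Up to an arbitrarily small loss of probability, the event on the right-hand side of the theorem can therefore be replaced by a finite disjoint union of compact sets $\mathcal C_Q\subset\mathcal U_Q$, where on $\mathcal C_Q$ the reference run asks exactly $Q$ and outputs $o$.

For large $R$, the map $\Phi_R$ belonging to $Q$ sends $\mathcal C_Q$ injectively into $\mathcal W$, and its Jacobian tends uniformly to one. Thus the measure of the image tends to that of $\mathcal C_Q$. On this image, the run on $\Sigma_R$ asks exactly $Q$ and outputs $o$. In particular, the images belonging to different sequences $Q$ are disjoint. Summing their measures proves the theorem. ∎

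### 5.3. Completing the proof.

**THEOREM 5.4.** *There is a constant $c_2\ge1$ with the following property. Suppose that $k\ge1$ and*
$$L\ge\log(1/\delta),\qquad\log\kappa\ge c_2L,\qquad n\ge c_2(k+\delta^{-d}+L).$$
*Then $k$ queries do not suffice for a randomized algorithm if $k\le\delta^{-d}L/c_2$, and they do not suffice for a deterministic algorithm if $k\le\delta^{-d}L^2$.*

*Proof.* Take $\Lambda$ from Lemma 4.4. For large $c_2$, the order $n$ accommodates the construction of section 5.1 for every needle supplied by that lemma. Each system $\Sigma_R$ has $\alpha(A)=-2$. Laplace inversion along $\operatorname{Re}s=-1$, together with Lemma 4.5 and (4.2), gives
$$\|Ce^{tA}B\|\le\frac{e^{-t}}{2\pi}\int_{\mathbb R}\|G(-1+\mathbf i\omega)\|\,d\omega\lesssim\Lambda\delta^{-d-3}e^{-t}.$$
Hence $\Sigma_R\in\mathcal S(n,\kappa)$ for all $R$, if $c_2$ is large.

With the zero needle, $\|G\|_\infty\le1$. With a long needle, $G(\mathbf iR)\to g(0)vu^*$ uniformly on $\mathcal W$, so $\|G\|_\infty\ge1+\delta$ for large $R$.

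Suppose that a randomized algorithm with $k\le\delta^{-d}L/c_2$ queries is correct. No query detects the zero needle, so by Theorem 5.3 the reference run outputs "small" with probability at least $2/3$. Draw the random needle of Lemma 4.4 independently of this run. The probability that the run detects it is $\lesssim k\delta^d/L$, which is at most $1/4$ for large $c_2$. Hence some fixed long needle is detected with probability at most $1/4$. For this needle, Theorem 5.3 gives
$$\liminf_{R\to\infty}\Pr\{\text{the output on }\Sigma_R\text{ is "small"}\}\ge\frac23-\frac14>\frac13,$$
a contradiction.

Now suppose that a deterministic algorithm with $k\le\delta^{-d}L^2$ queries is correct. By the same argument, its reference run outputs "small" almost surely. Some query sequence has positive probability, and Lemma 4.4 provides a long needle that this sequence does not detect. By Theorem 5.3, the algorithm outputs "small" on some system with $\|G\|_\infty\ge1+\delta$, again a contradiction. ∎

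*Proof of the lower bounds in Theorem 2.3.* Let $a=1$ in the randomized case and $a=2$ in the deterministic case. Put $L_0=(\log\kappa)/c_2$, which is at least $\log(1/\delta)$ if $c_*\ge c_2$.

An algorithm for accuracy $\delta$ also works for every $\delta'\in[\delta,1/4]$. The pairs $(\delta',L)$ with $\log(1/\delta')\le L\le L_0$ form a connected set, on which $\Theta=(\delta')^{-d}L^a$ takes every value between $4^d(\log4)^a$ and $\delta^{-d}L_0^a$. For large $c_*$, we can therefore choose a pair with
$$\Theta=\min\{n/(3c_2),\ \delta^{-d}L_0^a\}\ge c_2.$$
Let $k=\lfloor\Theta/c_2\rfloor$. Each of $k$, $(\delta')^{-d}$, and $L$ is at most $\Theta$, so Theorem 5.4 applies with $\delta'$ in place of $\delta$. Thus more than $\Theta/c_2$ queries are needed. ∎

*Remark 5.5.* Taking $\kappa$ large shows that an algorithm in this model that is valid for all stable complex systems needs $\gtrsim n$ queries, even with randomization, $m=p=1$, and $\delta=1/4$. The failures constructed above are not breakdowns in the sense of [11]: in the runs matched in Theorem 5.3, every returned eigenvalue is simple, controllable, and observable.

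## 6. Open questions and related work.

### 6.1. Restrictions on the system.

The upper bounds apply to real and complex systems alike. The hard systems are complex and nonminimal, and the frequency $R$, and hence $\|A\|$, may depend on the algorithm. We have not proved the lower bounds for real data, for a prescribed bound on $\|A\|$, or in discrete time. In the last two settings the needle cannot be moved to infinity, so a quantitative substitute for Theorem 5.3 would be needed. The complexity for fixed $\kappa$ as $\delta\to0$ is also outside the scope of Theorem 2.3.

### 6.2. Other information about the system matrix.

Theorem 2.3 counts queries and does not account for the work done inside an eigensolver. It does not constrain methods that read the entries of $A$, multiply $A$ by arbitrary vectors, or solve Hamiltonian eigenvalue problems, such as [3, 6, 7]. It would be interesting to know how the bounds change when matrix-vector products are added to the model.

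### 6.3. Relationship with earlier work.

The extension of the spectral value set approach to descriptor systems [4], the hybrid expansion–contraction method [15], and the subspace method of [2] come with local rather than global guarantees. Initialization by dominant poles [14], or by eigenvalue perturbation estimates in the pseudospectral case [1], is intended to make a global solution more likely. Theorem 2.3 quantifies what a guarantee costs when only the information in Definition 2.2 is available.

The closest lower bounds known to us concern different oracles. Tu, Boczar, and Recht [19] study H∞ norm estimation from noisy experiments on finite impulse response filters. Sharf [18] studies gain estimation for Lipschitz operators from input-output samples. Fitzsimmons, Serry, Kumari, and Liu [9] give quantum query bounds for testing Hurwitz stability.

The connection between feedback stability, omitted values, and hyperbolic geometry is classical; see Khargonekar and Tannenbaum [12] and Blondel, Gevers, Mortini, and Rupp [5]. Choosing a hard instance after observing an algorithm on reference answers follows the resisting oracle method of Nemirovsky and Yudin [16]. To our knowledge, the test list of Theorem 3.2, the concealment result of Theorem 5.3, and the matching bounds of Theorem 2.3 are new.

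## REFERENCES

[1] W. Ahmed and E. Mengi, *Approximation of the pseudospectral abscissa via eigenvalue perturbation theory*, arXiv:2506.05535, 2025.

[2] N. Aliyev, P. Benner, E. Mengi, P. Schwerdtner, and M. Voigt, *Large-scale computation of $\mathcal L_\infty$-norms by a greedy subspace method*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1496–1516.

[3] P. Benner and T. Mitchell, *Faster and more accurate computation of the $\mathcal H_\infty$ norm via optimization*, SIAM J. Sci. Comput., 40 (2018), pp. A3609–A3635.

[4] P. Benner and M. Voigt, *A structured pseudospectral method for $\mathcal H_\infty$-norm computation of large-scale descriptor systems*, Math. Control Signals Systems, 26 (2014), pp. 303–338.

[5] V. Blondel, M. Gevers, R. Mortini, and R. Rupp, *Simultaneous stabilization of three or more plants: Conditions on the positive real axis do not suffice*, SIAM J. Control Optim., 32 (1994), pp. 572–590.

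[6] S. Boyd and V. Balakrishnan, *A regularity result for the singular values of a transfer matrix and a quadratically convergent algorithm for computing its $L_\infty$-norm*, Systems Control Lett., 15 (1990), pp. 1–7.

[7] N. A. Bruinsma and M. Steinbuch, *A fast algorithm to compute the $H^\infty$-norm of a transfer function matrix*, Systems Control Lett., 14 (1990), pp. 287–293.

[8] E. B. Davies and B. Simon, *Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle*, J. Approx. Theory, 141 (2006), pp. 189–213.

[9] M. Fitzsimmons, M. Serry, M. Kumari, and J. Liu, *Quantum query complexity of Hurwitz stability testing*, arXiv:2610.41180, 2026.

[10] F. W. Gehring and B. P. Palka, *Quasiconformally homogeneous domains*, J. Analyse Math., 30 (1976), pp. 172–199.

[11] N. Guglielmi, M. Gürbüzbalaban, and M. L. Overton, *Fast approximation of the $H_\infty$ norm via optimization over spectral value sets*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 709–737.

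[12] P. P. Khargonekar and A. Tannenbaum, *Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty*, IEEE Trans. Automat. Control, 30 (1985), pp. 1005–1013.

[13] A. J. Mayo and A. C. Antoulas, *A framework for the solution of the generalized realization problem*, Linear Algebra Appl., 425 (2007), pp. 634–662.

[14] E. Mengi, *Large-scale estimation of dominant poles of a transfer function by an interpolatory framework*, arXiv:2107.08286, 2021.

[15] T. Mitchell and M. L. Overton, *Hybrid expansion–contraction: A robust scaleable method for approximating the $H_\infty$ norm*, IMA J. Numer. Anal., 36 (2016), pp. 985–1014.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[17] D. J. Newman, *Rational approximation to $|x|$*, Michigan Math. J., 11 (1964), pp. 11–14.

[18] M. Sharf, *On the sample complexity of data-driven inference of the $\mathcal L_2$-gain*, arXiv:2003.00238, 2020.

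[19] S. Tu, R. Boczar, and B. Recht, *Minimax lower bounds for $\mathcal H_\infty$-norm estimation*, arXiv:1809.10855, 2018.
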